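\documentclass[10pt]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm,mathrsfs}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Cx}{\mathbb C}
\newcommand{\sK}{\mathscr K}
\newcommand{\sV}{\mathscr V}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\cS}{\mathcal S}
\newcommand{\cE}{\mathcal E}
\newcommand{\one}{\mathbf 1}
\newcommand{\ii}{\mathrm i}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
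\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{\bf Sharp Regularity and Complexity for Stochastic Impulse Controls with Changing Dynamics and Running Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.} We study the impulse control problem of Cao and Yong, in which every impulse permanently adds a drift, a diffusion and a running cost to the system. The data are Lipschitz in the state, the running and terminal costs are bounded and nonnegative, and the impulse cost is coercive with a positive fixed part. We derive the HJB system, which consists of infinitely many quasi-variational inequalities, and determine exactly how irregular the value function can be. The answer depends on one number, the ratio $\gamma$ of the fixed cost to the time integral of the maximal running cost. Up to additive constants, the restrictions of value functions to cubes are precisely the bounded functions satisfying a one-sided logarithmic Dini condition of order $\gamma/2$. Every such function of $p$ variables, and so every H\"older function, arises from smooth data in dimension $2p+6$, with degenerate noise and impulses that act only on the coefficients. The probability of more than $N$ optimal impulses is $O(N^{-1-\gamma})$. For data that are also Lipschitz in time, $\exp(O(\e^{-2/\gamma}))$ evaluations determine a value within $\e$. Both orders are attained in dimension eight.

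\medskip

\noindent{\bf Keywords.} Optimal impulse control, changing running costs, quasi-variational inequalities, value function, modulus of continuity, information complexity.

\medskip

\noindent{\bf AMS 2020 Mathematics Subject Classification.} 93E20, 49N25, 49L25, 49N60, 60G40.

\section{Introduction.}

Throughout the paper, $W(\cdot)$ is a $d$-dimensional standard Brownian motion on a complete probability space $(\Omega,\cF,\Pb)$, and $\mathbb F=\{\cF_s\}_{s\ge0}$ is the augmented filtration that it generates.

Consider a firm that may open a new production line, or take out a new loan, whenever it wishes. It pays a lump sum for doing so. The new commitment then runs alongside the old ones until a horizon $T$, with a return, a risk and an upkeep that depend on its date. Cao and Yong \cite{CY} proposed the following model of this situation.

Let $\sK\subseteq\R^n$ be a closed convex cone. For $k\ge1$, put
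$$\Delta_k=\big\{(\rho,t)\bigm|\rho=(\rho_1,\dots,\rho_k),\ 0\le\rho_1\le\dots\le\rho_k\le t\le T\big\}.$$
Here $t$ is the current time, and $\rho$ lists the dates of the existing commitments. An \emph{impulse control} is a sequence $\xi(\cdot)=\{(\tau_j,\xi_j)\}_{j\ge1}$. The $\tau_j$ are nondecreasing stopping times with values in $[t,T]\cup\{\infty\}$, each $\xi_j$ is $\sK$-valued and $\cF_{\tau_j}$-measurable, and the number of impulses $\kappa=\#\{j\mid\tau_j\le T\}$ is a.s.\ finite. Given maps $b,\sigma,g$ on $\Delta_1\times\R^n$, we write, for $\varphi=b,\sigma,g$,
$$\varphi^\rho(s,x)=\sum_{i=1}^k\varphi(\rho_i,s,x),\qquad\varphi^{\rho,\xi}(s,x)=\varphi^\rho(s,x)+\sum_{\tau_j\le s}\varphi(\tau_j,s,x).$$
The state equation and the cost functional are
\begin{equation}\label{state}
X(s)=x+\int_t^sb^{\rho,\xi}(r,X(r))dr+\int_t^s\sigma^{\rho,\xi}(r,X(r))dW(r)+\sum_{\tau_j\le s}\xi_j,\qquad s\in[t,T],
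\end{equation}
\begin{equation}\label{cost}
J(\rho,t,x;\xi(\cdot))=\E\Big[\int_t^Tg^{\rho,\xi}(s,X(s))ds+\sum_{j\le\kappa}\ell(\tau_j,\xi_j)+h(X(T))\Big].
\end{equation}

\medskip

{\bf Problem (IC).} Given $(\rho,t,x)\in\Delta_k\times\R^n$, minimize \eqref{cost} over all impulse controls. The infimum is denoted by $V(\rho,t,x)$.

\medskip

The problem of \cite{CY} is the case $k=1$. Three features separate it from classical impulse control.

\smallskip

$\bullet$ The future depends on all past impulse moments.

\smallskip

$\bullet$ Each impulse raises the running cost, and so raises the amount that a further impulse may save. Optimal impulses can therefore provoke one another.

\smallskip

$\bullet$ After $N$ impulses the coefficients have Lipschitz constants of order $N$, and the flow may expand distances by a factor $e^{cN^2}$.

\medskip

The classical theory is due to Bensoussan and Lions \cite{BL}; see \cite{TY} for viscosity solutions. There, Lipschitz data give a value function that is Lipschitz in $x$, and nondegenerate noise gives more \cite{CG,Jain}. Problems with memory are treated in \cite{DHH,JP,Per}, and systems of HJB equations indexed by pending orders appear in \cite{BP}. For the controlled equations of \cite{BP,JP}, the Lipschitz constants do not depend on the control, so the third feature is absent. Rough value functions are known in other settings. In discounted problems on an infinite horizon, the competition between expansion and discounting leads to H\"older moduli \cite{HP}. Kolmogorov equations can lose H\"older regularity when their smooth coefficients are not globally Lipschitz \cite{HHJ}. The question of which functions can arise from optimization was answered in \cite{BM} for the policy functions of growth models.

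A main aim of \cite{CY} is to carry the classical dynamic programming theory over to Problem (IC). It is stated there that $V$ is Lipschitz in $x$ (Proposition 2.2), on the grounds that optimal controls have a bounded number of impulses, and that $V$ solves one quasi-variational inequality with $\rho_1$ as a frozen parameter (Section 3). These statements turn out to fail. We prove what holds in their place, under the hypotheses (H1)--(H2) of Section 2. The maximum principle, which is the other subject of \cite{CY}, is not treated here.

Our main result describes the value functions. Let $\ell_0$ be the fixed part of the impulse cost, and define the \emph{index} of the problem as
\begin{equation}\label{index}
\ell_0\Big/\int_0^T\sup_{\tau\le s,\ x\in\R^n}g(\tau,s,x)\,ds\ \in(0,\infty].
\end{equation}
For $0<\gamma<\infty$ and a function $f$ on $Q=[0,1]^p$, put
\begin{equation}\label{dini}
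[f]_\gamma=\sup_{y\in Q}\sum_{N\ge1}N^{\gamma-1}\omega_N(y),\qquad\omega_N(y)=\sup\big\{f(y')-f(y)\bigm|y'\in Q,\ |y'-y|\le e^{-N^2}\big\}.
\end{equation}
Theorem \ref{main} says the following.

\medskip

\noindent\emph{Up to an additive constant, $f$ is the restriction to an affine copy of $Q$ of the value function of some problem of index at least $\gamma$ if and only if $f$ is bounded and $[f]_\gamma<\infty$.}

\medskip

\noindent Thus $V$ always has the modulus of continuity $|\log r|^{-\gamma/2}$ in $x$, and this modulus is attained. The Weierstrass and Cantor functions arise for every $\gamma$. Smoothness of the data does not help: the problem that produces $f$ has smooth data, independent of the impulse dates. It lives in dimension $2p+6$, its noise is degenerate, and its cone is $\sK=\{0\}$, so the roughness comes only from the accumulation of coefficients.

The same index governs two other quantities. The tail of the optimal number of impulses is $O(N^{-1-\gamma})$. For data that are also Lipschitz in time, the number of evaluations needed to find one value within $\e$ is at most $\exp(C\e^{-2/\gamma})$. Both orders are attained by smooth data in dimension eight. In particular, no method based on evaluating the data can solve all such problems in time polynomial in $1/\e$.

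Section 2 contains the basic estimates, and Section 3 the HJB system. The main theorem is proved in Section 4 and the complexity bounds in Section 5. Section 6 gives two cases in which Lipschitz continuity does hold, and some open questions.

\section{Estimates for State Processes and Optimal Controls.}

We use the following hypotheses, with constants $\ell_0>0$, $K\ge2\ell_0$ and $\mu\in(0,1]$.

\medskip

{\bf(H1)} The maps $b:\Delta_1\times\R^n\to\R^n$ and $\sigma:\Delta_1\times\R^n\to\R^{n\times d}$ are continuous, bounded by $K$ at $x=0$, and $K$-Lipschitz in $x$.

\medskip

{\bf(H2)} The maps $g:\Delta_1\times\R^n\to[0,K]$ and $h:\R^n\to[0,K]$ are continuous and $K$-Lipschitz in $x$. The map $\ell:[0,T]\times\sK\to\R$ is continuous, and $\ell(\tau,\xi)\ge\ell_0(1+|\xi|^\mu)$.

\medskip

These follow from the hypotheses of \cite{CY}, together with the Lipschitz continuity of $h$, which is used there as well. We need neither monotonicity nor subadditivity of $\ell$. Equation \eqref{state} has a unique solution, obtained by solving it from one impulse to the next.

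Fix a finite $\gamma>0$ that does not exceed the index \eqref{index}; for instance, $\gamma=\ell_0/(KT)$ is always allowed. Put
$$L=\ell_0/\gamma,\qquad\Lambda_k=K+kL.$$
If $V^0$ is the cost of making no impulse, then $0\le V\le V^0\le\Lambda_k$ on $\Delta_k\times\R^n$. Since $\ell_0/\Lambda_i=\gamma/(i+K/L)$,
\begin{equation}\label{Pi}
\Pi_N:=\prod_{i=k}^{k+N-1}\Big(1-\frac{\ell_0}{\Lambda_i}\Big)\le\Big(\frac{\Lambda_k}{\Lambda_{k+N}}\Big)^\gamma,\qquad N\ge0.
\end{equation}
In this section, $C$ denotes constants depending only on $K,T,\ell_0,\gamma$ and $k$.

\begin{proposition}\label{lip}
Let {\rm(H1)--(H2)} hold. If $\xi(\cdot)$ has at most $N$ impulses, then
$$|J(\rho,t,x;\xi(\cdot))-J(\rho,t,x';\xi(\cdot))|\le e^{C(N+1)^2}|x-x'|.$$
\end{proposition}

\begin{proof}
The difference $X-X'$ of the two states has no jumps, and $b^{\rho,\xi},\sigma^{\rho,\xi},g^{\rho,\xi}$ are Lipschitz with constant $K'=(k+N)K$. It\^o's formula, localization and Gronwall's inequality give $\E|X(s)-X'(s)|^2\le e^{(2K'+K'^2)T}|x-x'|^2$. The claim follows.
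\end{proof}

The next estimate is the source of both the index and the Dini condition.

\begin{proposition}\label{tail}
Let {\rm(H1)--(H2)} hold, and let $\bar\xi(\cdot)$ be optimal at $(\rho,t,x)$. Let $\bar\xi^N(\cdot)$ consist of its first $N$ impulses, and put $\cE_N=J(\rho,t,x;\bar\xi^N(\cdot))-V(\rho,t,x)\ge0$. Then
\begin{equation}\label{tails}
\Pb(\kappa>N)\le\frac C{(N+1)^{1+\gamma}},\qquad\cE_N\le\frac C{(N+1)^{\gamma}},\qquad\sum_{N\ge0}(N+1)^{\gamma-1}\cE_N\le C.
\end{equation}
\end{proposition}

\begin{proof}
Put $e_N=\E(\kappa-N)^+$. Then $e_0\le\Lambda_k/\ell_0$ and $\Pb(\kappa>N)=e_N-e_{N+1}$. The two controls incur the same costs before the $(N+1)$-th impulse. If that impulse occurs, then from there on $\bar\xi^N(\cdot)$ pays at most $\Lambda_{k+N}$, while $\bar\xi(\cdot)$ pays at least $\ell_0(\kappa-N)$. Hence
\begin{equation}\label{trunc}
0\le\cE_N\le\Lambda_{k+N}\Pb(\kappa>N)-\ell_0e_N,
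\end{equation}
that is,
$$0\le\frac{\cE_N}{\Lambda_{k+N}\Pi_{N+1}}\le\frac{e_N}{\Pi_N}-\frac{e_{N+1}}{\Pi_{N+1}}.$$
Summing and using \eqref{Pi}, we get the third estimate in \eqref{tails}, and also $e_N\le e_0\Pi_N$. The first estimate follows from $\Pb(\kappa>2N)\le e_N/(N+1)$, and then the second follows from \eqref{trunc}.
\end{proof}

\section{Dynamic Programming Principle and HJB System}

We call $\Delta_k\times\R^n$ the \emph{level} $k$. Let $\sV$ be the set of nonnegative functions on the union of all levels that are bounded and continuous on each level. No bound uniform in $k$ is imposed. For $u\in\sV$, define
$$\cM u(\rho,t,x)=\min_{\xi\in\sK}\big\{\ell(t,\xi)+u\big((\rho_1,\dots,\rho_k,t),t,x+\xi\big)\big\}.$$
On each level the minimum can be restricted to a fixed compact set. So $\cM u\in\sV$, and there is a Borel minimizer. With $\mathcal L^\rho\varphi=\langle b^\rho,\varphi_x\rangle+\frac12\tr(\sigma^\rho(\sigma^\rho)^\top\varphi_{xx})$, the HJB system is
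\begin{equation}\label{HJB}
\left\{\begin{aligned}
&\min\big\{u_t+\mathcal L^\rho u+g^\rho,\ \cM u-u\big\}=0,\qquad(t,x)\in(\rho_k,T)\times\R^n,\\
&u(\rho,T,x)=\min\{h(x),\cM u(\rho,T,x)\},
\end{aligned}\right.
\end{equation}
for all $k$ and $\rho$. Level $k$ is coupled to level $k+1$, and there is no last level.

\begin{definition}
A function $u\in\sV$ is a \emph{viscosity solution} of \eqref{HJB} if it satisfies the terminal condition and, for each $\rho$ and each smooth $\varphi$, the quantity $\min\{\varphi_t+\mathcal L^\rho\varphi+g^\rho,\cM u-u\}$ is nonnegative at the local maxima, and nonpositive at the local minima, of $u(\rho,\cdot,\cdot)-\varphi$ in $(\rho_k,T)\times\R^n$.
\end{definition}

We recall the standard facts on optimal stopping; see \cite[Proposition 2.3 and Section 8]{EKPPQ}.

\begin{lemma}\label{stop}
Let {\rm(H1)--(H2)} hold. Fix $\rho$ and a bounded continuous function $\psi$ on $[\rho_k,T]\times\R^n$. Let $X^0$ solve \eqref{state} without impulses, and put
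$$w(t,x)=\inf_\theta\E\Big[\int_t^{\theta\wedge T}g^\rho(s,X^0(s))ds+\psi(\theta,X^0(\theta))\one_{\{\theta\le T\}}+h(X^0(T))\one_{\{\theta=\infty\}}\Big],$$
where $\theta$ runs over stopping times with values in $[t,T]\cup\{\infty\}$. Then $w$ is the unique bounded continuous viscosity solution of $\min\{w_t+\mathcal L^\rho w+g^\rho,\psi-w\}=0$ with $w(T,\cdot)=\min\{h,\psi(T,\cdot)\}$. The process $w(s,X^0(s))+\int_t^sg^\rho(r,X^0(r))dr$ is a submartingale, and it is a martingale up to the first time at which $w=\psi$.
\end{lemma}

Let $\cS u(\rho,\cdot,\cdot)$ be the function $w$ that corresponds to $\psi=\cM u(\rho,\cdot,\cdot)$. It is jointly continuous in $(\rho,t,x)$. To see this, set $X^0=x$ before time $t$, and write the stopping times as $\theta\vee t$. The process $X^0$ depends continuously on $(\rho,t,x)$, uniformly in time and in probability. Hence so does the bounded payoff, uniformly in $\theta$. Thus $\cS$ maps $\sV$ into itself, and its fixed points are exactly the viscosity solutions of \eqref{HJB}.

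\begin{theorem}\label{dpp}
Let {\rm(H1)--(H2)} hold. Then $V\in\sV$, the dynamic programming principle $V=\cS V$ holds, and $V$ is the only viscosity solution of \eqref{HJB} in $\sV$. At every $(\rho,t,x)$ there is an optimal control with $\ell_0|\bar\xi_j|^\mu\le\Lambda_{k+j-1}$ for all $j$.
\end{theorem}

\begin{proof}
\emph{Step 1.} We apply the concavity argument of Hanouzet and Joly \cite{HJ} level by level. The operator $\cS$ is monotone and concave, and $\cS u\le V^0$. For every $\theta$, the expectation in Lemma \ref{stop} with $\psi=V^0$ equals $V^0$. Multiply this identity by $\ell_0/\Lambda_k\le1$ and use $(\ell_0/\Lambda_k)V^0\le\ell_0\le\cM0$. We obtain $\cS0\ge(\ell_0/\Lambda_k)V^0$ on level $k$. So if $u,v\in\sV$, $\lambda\in[0,1]$ and $u\ge(1-\lambda)v$ on level $k+1$, then on level $k$
$$\cS u\ge(1-\lambda)\cS v+\lambda\cS0\ge\Big[1-\lambda\Big(1-\frac{\ell_0}{\Lambda_k}\Big)\Big]\cS v.$$
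Start with $\lambda=1$ on level $k+N$, iterate, and exchange $u$ and $v$. This gives
$$|\cS^Nu-\cS^Nv|\le\Lambda_k\Pi_N\quad\hbox{on level }k,\qquad u,v\in\sV.$$
By \eqref{Pi}, $\cS$ has at most one fixed point. Taking $v=\cS^Mu$, we see that $\cS^Nu$ converges uniformly on each level. The limit is a fixed point, since $\cS$ is nonexpansive from level $k+1$ to level $k$.

\emph{Step 2.} Let $u$ be the fixed point, so that $u\le\Lambda_k$ on level $k$. Take a control of finite cost. Let $J_N$ be the random cost paid up to and including its $N$-th impulse, or the whole cost if $\kappa<N$. Let $X_N$ be the state just after that impulse. Apply Lemma \ref{stop} between consecutive impulses, using the strong Markov property of $W$, together with $u\le\cM u$ and $u(\cdot,T,\cdot)\le h$. We get
\begin{equation}\label{verif}
u(\rho,t,x)\le\E\Big[J_N+u\big((\rho,\tau_1,\dots,\tau_N),\tau_N,X_N\big)\one_{\{\kappa\ge N\}}\Big].
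\end{equation}
Since $\E\kappa<\infty$, we have $\Lambda_{k+N}\Pb(\kappa\ge N)\to0$. Hence $u\le V$.

Now intervene at each successive first time at which $u=\cM u$, with a Borel minimizer as the impulse. Then \eqref{verif} is an equality, so $\E J_N\le u(\rho,t,x)$ for all $N$. By monotone convergence, $\E\kappa<\infty$ and this control costs at most $u(\rho,t,x)$. Thus $u=V$ and the control is optimal. At its $j$-th impulse, $\ell(\bar\tau_j,\bar\xi_j)\le\cM u=u\le\Lambda_{k+j-1}$.
\end{proof}

\begin{example}
(i) The parameter cannot be frozen in the obstacle. Let $n=T=1$, $b=\sigma=h=0$, $\sK=[0,\infty)$, $\ell=(1+\xi)/4$ and $g=2-\min\{|x|,1\}$. After an impulse the total running cost is at least $2$, so no impulse is useful. Hence $V(0,0,0)=2$, while $\ell(0,1)+V(0,0,1)=3/2$. This violates the inequality $V(\rho,t,x)\le\ell(t,\xi)+V(\rho,t,x+\xi)$ used in \cite[Section 3]{CY}.

(ii) No fixed number of continuous parameters suffices. Let $n=1$, $b=\sigma=h=0$ and $g=1+e^{-x^2}\cos(\tau x)$. If $0<t<T$ and $2k(T-t)\le\ell_0$, then no impulse is useful, and $V=(T-t)(k+e^{-x^2}\sum_i\cos(\rho_ix))$. This function of $x$ determines $\rho$. By invariance of domain, $V$ cannot be expressed through $t$, $x$ and fewer than $k$ continuous functions of $\rho$.
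\end{example}

\section{Characterization of the Value Functions}

Write $C_b^\infty$ for the functions that are bounded together with all their derivatives. We call the data \emph{smooth} if they do not depend on $\tau$, if $b,g,h\in C_b^\infty$, and if $\sigma$ is the sum of a $C_b^\infty$ function and a map that is linear in $x$ and smooth in $s$.

\begin{theorem}\label{main}
Let $0<\gamma<\infty$, $Q=[0,1]^p$ and $f:Q\to\R$. The following are equivalent.

{\rm(i)} There are a problem of index at least $\gamma$ satisfying {\rm(H1)--(H2)}, in some dimensions $n$ and $d$, a pair $(\rho,t)$, an affine map $y\mapsto x_y$ from $\R^p$ to $\R^n$, and a constant $c$, such that
$$V(\rho,t,x_y)=f(y)+c,\qquad y\in Q.$$

{\rm(ii)} The function $f$ is bounded and $[f]_\gamma<\infty$.

{\rm(iii)} For any given $T,\ell_0>0$, statement {\rm(i)} holds with smooth data of index $\gamma$, with $n=2p+6$, $d=1$, $\sK=\{0\}$, $\ell\equiv\ell_0$, $k=1$, $\rho=t=0$, and with an isometric map $y\mapsto x_y$.
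\end{theorem}

Clearly (iii) implies (i).

\begin{proof}[Proof that {\rm(i)} implies {\rm(ii)}]
Take an optimal control at $x$, truncate it, and use it at $x'$. Proposition \ref{lip} gives
\begin{equation}\label{oneside}
V(\rho,t,x')-V(\rho,t,x)\le\cE_N+e^{C_0(N+1)^2}|x'-x|,\qquad N\ge0.
\end{equation}
Here $\cE_N$ depends on $x$ but not on $x'$. Fix an integer $M$ with $M^2\ge8C_0$. For $m\ge1$, take $N=\lfloor m/M\rfloor$ and $x=x_y$. Then $C_0(N+1)^2\le m^2/4+2C_0$, so
$$\omega_m(y)\le\cE_{\lfloor m/M\rfloor}+Ce^{-3m^2/4}.$$
The last estimate in \eqref{tails} now bounds $\sum_mm^{\gamma-1}\omega_m(y)$ uniformly in $y$. Also $f$ is bounded, because $V(\rho,t,\cdot)$ is.
\end{proof}

The proof that (ii) implies (iii) has three steps. We first study a stopping problem in which each impulse buys a lottery ticket, and a win cancels all remaining costs. The odds are close to those that leave the controller indifferent between buying and giving up. We then let the odds depend on $y$, so that the $m$-th ticket contributes the details of $f$ at scale $e^{-m^2}$. Finally we realize this stopping problem by smooth data. This is possible because $m$ impulses can magnify the state by a factor $e^{Dm^2}$.

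\subsection{An optimal stopping problem}

Fix $\ell_0$, $\gamma$, $L=\ell_0/\gamma$ and a number $H\ge4(1+\ell_0+L)$. Put
$$\Gamma_m=H+(m+1)L,\qquad q_m=\frac{\ell_0+L}{\Gamma_m}\le\frac14,\qquad\epsilon_m=\frac{2^{-m}}{6\Gamma_m},\qquad M_m=\Big\lceil\frac{3e^{m^2}}{\epsilon_m}\Big\rceil.$$
Note that $\sum_{m\ge1}\epsilon_m\le1/24$. Let $\zeta_1,\zeta_2,\dots$ be independent standard normal variables, let $\cG_m=\sigma(\zeta_1,\dots,\zeta_m)$, and put
$$\Theta_m=\sum_{j=1}^me^{-j^2}\zeta_j,\qquad U_m=\pi^{-1}\dist(M_m\Theta_m,2\pi\mathbb Z)\in[0,1].$$
Reduce a normal variable of variance $s^2$ modulo $2\pi$. By its Fourier series, its density with respect to the uniform law differs from $1$ by at most $2\sum_{j\ge1}e^{-j^2s^2/2}\le\sqrt{2\pi}/s$. Hence
\begin{equation}\label{dens}
\hbox{given $\cG_{m-1}$, the variable $U_m$ has a density with values in }[1-\epsilon_m,1+\epsilon_m].
\end{equation}

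Fix a smooth nonincreasing function $\chi$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. For $\alpha\in[0,\frac14]$, put $\psi_m(U,\alpha)=\chi((U-q_m-\alpha)/\epsilon_m)$. This equals $1$ near $U=0$ and $0$ near $U=1$. It is nondecreasing in $\alpha$, and
\begin{equation}\label{shift}
\int_0^1\big[\psi_m(U,\alpha')-\psi_m(U,\alpha)\big]dU=\alpha'-\alpha.
\end{equation}
Given a sequence $a=(a_m)_{m\ge1}$ in $[0,\frac14]$, define
$$\Psi_0=0,\qquad\Psi_m=\psi_m(U_m,a_m),\qquad c_m=\ell_0m+\Gamma_m(1-\Psi_m),$$
$$\Phi_N(a_1,\dots,a_N)=\min_{0\le\nu\le N}\E c_\nu,\qquad\Phi(a)=\inf_{0\le\nu<\infty}\E c_\nu,$$
where $\nu$ runs over $(\cG_m)$-stopping times. The minimum is attained, by backward induction \cite{CRS}.

\begin{lemma}\label{lottery}
{\rm(a)} $\Phi_0=\Gamma_0$, and $\Phi_N$ decreases to $\Phi$.

{\rm(b)} $|\Phi_N(a_1,\dots,a_N)-\Phi_N(a'_1,\dots,a'_N)|\le2\Gamma_N\sum_{m\le N}|a_m-a_m'|$.

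{\rm(c)} $0\le\Phi_{N-1}(a_1,\dots,a_{N-1})-\Phi_N(a_1,\dots,a_{N-1},0)\le2^{-N-1}$.

{\rm(d)} If $\sum_{m<N}a_m\le\frac14$ and $0\le\alpha\le\alpha'\le\frac14$, then
$$\Phi_N(a_1,\dots,a_{N-1},\alpha)-\Phi_N(a_1,\dots,a_{N-1},\alpha')\ge\frac H4N^{-\gamma}(\alpha'-\alpha).$$
\end{lemma}

\begin{proof}
If $\E c_\nu<\infty$, then $\E\nu<\infty$, and $\E c_{\nu\wedge N}\to\E c_\nu$ by dominated convergence. This proves (a). Part (b) follows from \eqref{dens} and \eqref{shift}. By \eqref{dens},
\begin{equation}\label{odds}
q_m+a_m\le\E[\Psi_m|\cG_{m-1}]\le\Pb(\Psi_m>0\,|\,\cG_{m-1})\le q_m+a_m+3\epsilon_m.
\end{equation}
The gain from buying one more ticket is
\begin{equation}\label{gain}
c_{m-1}-\E[c_m|\cG_{m-1}]=\Gamma_m\big(\E[\Psi_m|\cG_{m-1}]-q_m\big)-\Gamma_{m-1}\Psi_{m-1}.
\end{equation}
If $a_N=0$, the gain at $m=N$ is at most $3\epsilon_N\Gamma_N=2^{-N-1}$. Comparing $\nu$ with $\nu\wedge(N-1)$ gives (c).

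For (d), let $\nu$ be optimal when $a_N=\alpha$. The gain \eqref{gain} is nonnegative on $\{\Psi_{m-1}=0\}$. So for $m=1,\dots,N$ in turn, we may replace $\nu$ by $m$ on $\{\nu=m-1,\Psi_{m-1}=0\}$ and keep optimality. Afterwards $\nu=N$ on
$$B_N=\{\Psi_1=\dots=\Psi_{N-1}=0\}\in\cG_{N-1}.$$
By \eqref{odds}, and since $\frac43\sum_{m<N}(a_m+3\epsilon_m)\le\frac12$, we have $\Pb(B_N)\ge\frac12\prod_{m=1}^{N-1}(1-q_m)$. Since $H/L\ge1+\gamma$,
$$\frac{\Gamma_m}{\Gamma_{m-1}}(1-q_m)=1-\frac{\ell_0}{\Gamma_{m-1}}\ge1-\frac\gamma{m+1+\gamma}\ge e^{-\gamma/(m+1)}.$$
Multiplying these inequalities, we obtain
\begin{equation}\label{survive}
\Gamma_N\Pb(B_N)\ge\tfrac12HN^{-\gamma}.
\end{equation}
Now use the same $\nu$ when $a_N=\alpha'$. By \eqref{dens} and \eqref{shift}, the expected cost falls by at least $\Gamma_N\Pb(B_N)(1-\epsilon_N)(\alpha'-\alpha)$. This proves (d).
\end{proof}

\subsection{Choice of the odds}

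Call a sequence of smooth functions $\varphi_m$ \emph{moderate} if there are constants $D$ and $C_r$ such that
\begin{equation}\label{moderate}
\sup|\nabla^r\varphi_m|\le C_re^{rDm^2},\qquad r\ge0,\ m\ge1.
\end{equation}
Products and compositions of moderate sequences are moderate.

\begin{lemma}\label{choice}
Let $f:Q\to\R$ be bounded, with $[f]_\gamma<\infty$. There are a number $H$ and a moderate sequence of functions $a_m:\R^p\to[0,\frac14]$ such that $\Phi(a(y))-f(y)$ is constant on $Q$.
\end{lemma}

\begin{proof}
Put $f_0=1+\sup f$ and
$$f_N(y)=2^{-N}+\sup_{y'\in Q}\big\{f(y')-(\osc f)e^{N^2}|y'-y|\big\},\qquad d_N=f_{N-1}-f_N,\qquad N\ge1.$$
Then $f_N$ is Lipschitz with constant $(\osc f)e^{N^2}$, and
$$d_N\ge2^{-N},\qquad0\le f_N-f\le2^{-N}+\omega_N.$$
The sequence $\omega_N(y)$ is nonincreasing and $\sum N^{\gamma-1}=\infty$, so $\omega_N(y)\to0$ and $f_N\to f$. Summation by parts gives a constant $C_f$ such that, on $Q$,
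$$\sum_{N\ge1}N^\gamma d_N=\sum_{N\ge0}\big[(N+1)^\gamma-N^\gamma\big](f_N-f)\le C_f.$$
Choose $H\ge\max\{48C_f,4(1+\ell_0+L)\}$. Add a constant to $f$ so that $f_0=\Gamma_0$; this does not change $d_N$. We construct $a_N$ by induction, with a Lipschitz constant $K_N$, so that on $Q$
\begin{equation}\label{induct}
\big|\Phi_N(a_1(y),\dots,a_N(y))-f_N(y)\big|\le2^{-N-2},\qquad a_N(y)\le\frac{12}HN^\gamma d_N(y).
\end{equation}
The first inequality holds for $N=0$. The second one keeps $\sum a_m(y)\le\frac14$, so Lemma \ref{lottery}(d) is available at every step.

Suppose that $a_1,\dots,a_{N-1}$ have been constructed. By Lemma \ref{lottery}(c),
$$0\le d_N(y)-2^{-N}\le\Phi_N(a_1(y),\dots,a_{N-1}(y),0)-f_N(y)\le2d_N(y).$$
By parts (b) and (d), there is a unique $a^*(y)\in[0,8N^\gamma d_N(y)/H]\subseteq[0,\frac16]$ with
$$\Phi_N(a_1(y),\dots,a_{N-1}(y),a^*(y))=f_N(y).$$
The same two parts show that $a^*$ is Lipschitz on $Q$ with constant
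$$K_N=1+\frac{4N^\gamma}H\Big((\osc f)e^{N^2}+2\Gamma_N\sum_{m<N}K_m\Big).$$
Extend $a^*$ to $\R^p$ by composing it with the projection onto $Q$. Let $a_N$ be its convolution with a standard mollifier of radius $2^{-N-3}/(\Gamma_NK_N)$. Then $a_N$ is $K_N$-Lipschitz, and on $Q$ we have $|a_N-a^*|\le2^{-N-3}/\Gamma_N\le d_N/H$. With part (b), this gives \eqref{induct}.

The recursion yields $\log K_N=O(N^2)$. So the mollification radii are at least $e^{-CN^2}$, and $(a_N)$ is moderate. Letting $N\to\infty$ in \eqref{induct} completes the proof.
\end{proof}

\subsection{Realization by smooth data}

The next result, together with Lemma \ref{choice}, completes the proof of Theorem \ref{main}. As in the examples of \cite{JMY}, the coefficients perform different tasks on disjoint time intervals.

\begin{proposition}\label{real}
Let $T>0$, let $\ell_0,\gamma,H$ be as in Section {\rm4.1}, and let $a_m:\R^p\to[0,\frac14]$ be a moderate sequence. There is a problem as in Theorem {\rm\ref{main}(iii)} with $V(0,0,x_y)=\Phi(a(y))$ for all $y\in Q$.
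\end{proposition}

\begin{proof}
By Brownian scaling, which preserves the index, we may take $T=4$. The state is
$$z=(z_0,z'),\qquad z'=(z_1,z_2,z_3),\qquad z_0,z_1,z_2\in\Cx,\quad z_3\in\Cx^p,\quad z_1=u+\ii v,$$
and $x_y=(1,0,1,y)$. The coordinate $z_1$ checks that tickets are bought on time, $z_2$ stores the draws, $z_3$ stores $y$, and $z_0$ records the magnification.

\medskip

\emph{Step 1. The data.} Let $t_m=1-1/m$. Divide $[t_m,t_{m+1}]$ into five intervals of length $\lambda_m=1/(5m(m+1))$. Call the second, third and fourth of them $I_m^-$, $I_m^0$ and $I_m^+$, and let $r_m$ be the left endpoint of $I_m^0$. Put
$$\beta_1=1,\qquad\beta_{m+1}=\frac{\beta_m\lambda_m^2}{100},\qquad\delta_m=\frac{\beta_m^2\lambda_m^3}{256}.$$
Take $\eta\in C_c^\infty(0,5)$ with $0\le\eta\le1$ and $\eta=1$ on $[1,4]$, and $\phi\in C_c^\infty(0,1)$ with $\int\phi^2=1$. Put $\eta_m(s)=\eta((s-t_m)/\lambda_m)$ and $\phi_m(s)=\lambda_m^{-1/2}\phi((s-r_m)/\lambda_m)$. In Section 4.1 we take $\zeta_m=\int\phi_m\,dW$. Define
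$$\beta(s)=\sum_m\beta_m\eta_m(s),\qquad\bar v(s)=\int_0^s\sum_m(m+1)\beta_m\eta_m(r)dr,\qquad\Sigma(s,u)=\sum_m\frac{e^{-m^2}}{m+1}\phi_m(s)\chi\Big(\frac u{2\delta_m}\Big).$$
In each sum the terms have disjoint supports. Since $\beta_m\le100^{1-m}$ and $\log(1/\delta_m)=O(m\log m)$, every derivative of the $m$-th term tends to $0$ uniformly as $m\to\infty$. So the three functions are in $C_b^\infty$.

Next, define
$$F_m(z')=\chi\Big(\frac{|z'|}{3+\sqrt p}\Big)\big[1-\chi(2|z_2|)\big]\,\chi\Big(\frac u{\delta_m}\Big)\,\psi_m\Big(\pi^{-1}\dist(M_m\arg z_2,2\pi\mathbb Z),\ a_m(\mathrm{Re}\,z_3)\Big).$$
The last factor is well defined for $z_2\ne0$, because $M_m$ is an integer. It is smooth there, because it is locally constant near the corners of the distance function. The numbers $1/\delta_m$, $1/\epsilon_m$ and $M_m$ are $e^{O(m^2)}$. Hence $(F_m)$ satisfies \eqref{moderate} with some $D\ge1$, which we now fix. Put $R_m=e^{D(m+1)^2}$ and $\chi_0(r)=\chi(r)[1-\chi(2r)]$. Then $\chi_0(1)=1$, and $\chi_0$ vanishes outside $(\frac12,2)$. Define
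$$F(z)=\sum_{m\ge1}\chi_0\Big(\frac{|z_0|}{R_m}\Big)F_m\Big(\frac{z'}{z_0}\Big).$$
Since $R_{m+1}>4R_m$, the supports are disjoint and locally finite, and $0\le F\le1$. The $m$-th term is $\widetilde F_m(z/R_m)$, where $\widetilde F_m(z)=\chi_0(|z_0|)F_m(z'/z_0)$. All $\widetilde F_m$ are supported in one compact subset of $\{z_0\ne0\}$, so $|\nabla^r\widetilde F_m|\le C_r'R_m^r$. Therefore $F\in C_b^\infty$.

The data are
\begin{align*}
b(s,z)&=\Big(0,\ \chi(s)\frac{(v-\bar v(s))^2}{1+(v-\bar v(s))^2}+\ii\beta(s),\ 0,\ 0\Big),\\
\sigma(s,z)&=\Big(0,\ 0,\ \ii\Sigma(s,u)\chi\big(|z_2|/2\big)z_2,\ 0\Big)+\ii\sqrt{2D}\,\phi(s-2)\,z,\\
g(s,z)&=L\phi(s-3)^2\big[1-F(z)\big],\qquad h(z)=H\big[1-F(z)\big].
\end{align*}
They are smooth and have index $\gamma$. For a given control, put $k(s)=1+\#\{j\mid\tau_j\le s\}$. The state solves $dz=k(s)[b\,ds+\sigma\,dW]$, and it is constant on $[3,4]$. The random cost is
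\begin{equation}\label{rcost}
\ell_0\kappa+\Big(H+L\int_3^4k(s)\phi(s-3)^2ds\Big)\big[1-F(z(3))\big].
\end{equation}
For a real process $\vartheta$, the solution of $dZ=\ii\vartheta Z\,dW$ is its initial value times $\exp(\ii\int\vartheta\,dW+\frac12\int\vartheta^2ds)$. So $z(3)=Rz(2)$ for a complex random variable $R$. As $z_0(2)=1$,
\begin{equation}\label{read}
F(z(3))=\sum_{m\ge1}\chi_0\Big(\frac{|R|}{R_m}\Big)F_m(z'(2)),\qquad|R|=\exp\Big(D\int_2^3k(s)^2\phi(s-2)^2ds\Big).
\end{equation}

\medskip

\emph{Step 2. Deviations from the schedule are recorded.} On $[0,2]$ the process $u$ is nondecreasing, and $u(0)=0$. On $I_m^-\cup I_m^+$ we have $(v-\bar v)'=(k(s)-m-1)\beta_m$. Suppose that $k\le m$ throughout $I_m^-$, or that $k\ge m+2$ throughout $I_m^+$. On that interval $v-\bar v$ is monotone with speed at least $\beta_m$, so $|v-\bar v|\ge\beta_m\lambda_m/4$ on at least half of it. Hence $u$ increases there by at least
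$$\frac{\lambda_m}2\cdot\frac{\beta_m^2\lambda_m^2}{32}=4\delta_m.$$
Since $k(\cdot)$ is nondecreasing, this has two consequences.

\smallskip

$\bullet$ If $k(r_m)\le m$, then $u\ge4\delta_m$ on $I_m^0$, so the $m$-th term of $\Sigma(s,u(s))$ vanishes.

$\bullet$ If $u(2)<4\delta_m$, then $k=m+1$ on $I_m^0$.

\smallskip

\noindent Consider the event
$$A_m=\{k(2)\le m+1,\ u(2)<2\delta_m\}.$$
On $A_m$ the first consequence applies to every index $j>m$. Since $(\delta_j)$ is decreasing, the second applies to every $j\le m$, and for these $j$ we also have $\chi(u/(2\delta_j))=1$. Thus $k(s)\Sigma(s,u(s))=\sum_{j\le m}e^{-j^2}\phi_j(s)$ on $A_m$. It follows that $1\le|z_2|\le\exp(\frac12\sum_je^{-2j^2})<2$ on $[0,2]$, so the cutoff in $\sigma$ is inactive. Two stochastic integrals agree a.s.\ on any event on which their integrands agree. Therefore
\begin{equation}\label{draw}
\arg z_2(2)=\Theta_m\pmod{2\pi}\qquad\hbox{a.s. on }A_m.
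\end{equation}

\medskip

\emph{Step 3. $V(0,0,x_y)\ge\Phi(a(y))$.} Take any control, and put
$$\nu=\min\{m\ge0\mid k(r_{m+1})\le m+1\}.$$
Then $\nu+1\le k(1)\le\kappa+1$. Suppose that the $m$-th term in \eqref{read} is positive. Then $e^{Dk(2)^2}\le|R|<R_{m+1}$ and $u(2)<2\delta_m$, so $A_m$ occurs. By Step 2, $\nu=m$. By \eqref{draw} and $z_3(2)=y$, that term is at most $\Psi_m$. Hence $F(z(3))\le\Psi_\nu$ a.s., and the cost \eqref{rcost} is at least $c_\nu$.

The variable $\nu$ is a stopping time of the filtration $\cH_m=\cF_{r_{m+1}}\supseteq\cG_m$. Since $\zeta_{m+1}$ is independent of $\cH_m$, a $\cG_{m+1}$-measurable variable has the same conditional expectation given $\cH_m$ as given $\cG_m$. Backward induction thus gives the same value for both filtrations, and $\E c_{\nu\wedge N}\ge\Phi_N$. Letting $N\to\infty$ as in Lemma \ref{lottery}(a), we get $\E c_\nu\ge\Phi(a(y))$.

\medskip

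\emph{Step 4. $V(0,0,x_y)\le\Phi(a(y))$.} Let $\nu$ be a finite $(\cG_m)$-stopping time. Put $\tau_m=t_m$ on $\{\nu\ge m\}$, and $\tau_m=\infty$ otherwise. This is a control, because $\cG_{m-1}\subseteq\cF_{t_m}$. On $\{\nu=0\}$ its cost is at most $\Gamma_0=c_0$. On $\{\nu=m\}$ with $m\ge1$, we have
$$0\le\bar v-v\le\sum_{j>m}(j-m)\beta_j\le2\beta_{m+1}\ \hbox{ on }[0,2],\qquad u(2)\le8(m+1)\beta_{m+1}^2\le\delta_m.$$
So $A_m$ occurs and $|R|=R_m$. Also $0\le v(2)\le\bar v(2)\le2$, so $|z'(2)|\le3+\sqrt p$. All cutoffs in the $m$-th term of \eqref{read} equal $1$, and $F(z(3))=\Psi_m$ by \eqref{draw}. Hence the cost \eqref{rcost} equals $c_m$.
\end{proof}

\subsection{Consequences}

\begin{corollary}\label{cor}
{\rm(a)} Under {\rm(H1)--(H2)}, with index at least $\gamma$,
$$|V(\rho,t,x)-V(\rho,t,x')|\le C\big|\log|x-x'|\big|^{-\gamma/2},\qquad0<|x-x'|\le\tfrac12.$$
For every $\gamma$, this modulus is attained by a problem with smooth data, index $\gamma$ and $n=8$.

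{\rm(b)} A function $f$ satisfies Theorem {\rm\ref{main}(i)} for some $\gamma>0$ if and only if it has a modulus of continuity $C|\log r|^{-\alpha}$ for some $\alpha>0$. H\"older functions satisfy it for every $\gamma$.

{\rm(c)} For every $\gamma$, there is a problem with smooth data, index $\gamma$ and $n=8$, and an initial point, at which every optimal control has $\Pb(\kappa\ge N)\ge cN^{-1-\gamma}$ for all $N\ge1$, with $c>0$.
\end{corollary}

\begin{proof}
(a) In \eqref{oneside}, use \eqref{tails} and take $(N+1)^2$ comparable to $|\log|x-x'||/(2C_0)$. For sharpness, let $p=1$, $f(0)=0$ and $f(y)=-(1-\log y)^{-\gamma/2}$. Then $\omega_N(0)=0$. For $y>0$, put $M=(1-\log y)^{1/2}$. Since $f\le0$, we have $\omega_N(y)\le M^{-\gamma}$, so the terms with $N\le2M$ in \eqref{dini} have a bounded sum. For $N>2M$, we have $e^{-N^2}\le y/2$, and $|f'|\le\gamma/y$ on $[y/2,1]$. Hence $\omega_N(y)\le\gamma e^{-3N^2/4}$. So $[f]_\gamma<\infty$, and Theorem \ref{main} applies.

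(b) Necessity follows from (a). Conversely, such a modulus gives $[f]_\gamma<\infty$ for all $\gamma<2\alpha$.

(c) Take $p=1$ and $a_m\equiv2^{-m-2}$ in Proposition \ref{real}. For an optimal control, the time $\nu$ of Step 3 minimizes $\E c_\nu$ among $(\cH_m)$-stopping times. The gain \eqref{gain} is now strictly positive on $\{\Psi_{m-1}=0\}$. Hence $\kappa\ge\nu\ge N$ a.s.\ on $B_N$, and \eqref{survive} gives the claim.
\end{proof}

The function $f$ in the proof of (a) has $[-f]_\gamma=\infty$, as one sees at $y=0$. So $f$ arises at index $\gamma$ and $-f$ does not. In particular, the condition in Theorem \ref{main} cannot be expressed through a modulus of continuity.

\section{Information Complexity}

Fix $n,d,T,\sK,\ell,K,\gamma$ and a point $x^*$. Let $\mathscr C$ be the class of all $(b,\sigma,g,h)$ that satisfy (H1)--(H2), have index at least $\gamma$, and are Lipschitz in $(\tau,s)$ with constant $K(1+|x|)$. An \emph{algorithm} evaluates the data at points chosen adaptively, and possibly at random, and then returns a number. Computation is free of charge. Let $\mathcal N(\e)$ be the least number of evaluations with which some algorithm finds $V(0,0,x^*)$ within $\e$, with probability at least $2/3$, for every member of $\mathscr C$.

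\begin{theorem}\label{complex}
{\rm(a)} For every such class, $\log\mathcal N(\e)\le C\e^{-2/\gamma}$ for $0<\e\le1$.

{\rm(b)} Let $T,\ell_0,\gamma>0$, $n=8$, $d=1$ and $\ell(\tau,\xi)=\ell_0(1+|\xi|)$. For a suitable half-line $\sK$, a suitable $x^*$ and all large $K$, there is $c>0$ such that $\log\mathcal N(\e)\ge c\,\e^{-2/\gamma}$ for all small $\e$. This remains true on a subclass of smooth data in which $b,\sigma$ are fixed and each derivative of $g,h$ is uniformly bounded.
\end{theorem}

\begin{proof}
(a) Let $0<\delta\le1$. Evaluate the data on a $\delta^2$-dense subset of $\Delta_1\times\{|x|\le1/\delta\}$, which takes at most $C\delta^{-3n-4}$ points. Two members of $\mathscr C$ that agree on this set differ by at most $C\delta(1+|x|^2)$ everywhere. For $|x|\le1/\delta$ this follows from the Lipschitz bounds, and for $|x|>1/\delta$ from linear growth.

Let $V$ and $\widetilde V$ be their values at $(0,0,x^*)$. Take the optimal control of Theorem \ref{dpp} for the first member, keep its first $N\ge1$ impulses, and use it in both problems. The impulse sizes are bounded by a polynomial in $N$. Apply It\^o's formula and Gronwall's inequality, first to $X$ minus the sum of its jumps, and then to $X-\widetilde X$. We get
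$$\E|X(s)|^4\le e^{CN^2},\qquad\E|X(s)-\widetilde X(s)|^2\le\delta^2e^{CN^2}.$$
By \eqref{tails} and symmetry, $|V-\widetilde V|\le CN^{-\gamma}+\delta e^{CN^2}$. This is at most $\e$ for some $N$ of order $\e^{-1/\gamma}$ and $\delta=e^{-C'N^2}$. The algorithm returns the value of any member that is consistent with its evaluations.

(b) We hide a small bump in the data, a standard device in lower bounds for optimization \cite{NY}. Use the construction of Proposition \ref{real} with $p=1$ and a fixed $H$, but with $\sK=\{(0,0,0,r)\mid r\ge0\}$ and the present $\ell$. Let $x^*=(1,0,1,0)$. Fix $N\ge2$, and put $w=e^{-2N^2}$ and $y_j=5jw$ for $1\le j\le e^{N^2}$. Problem $0$ has $a_m\equiv0$ for all $m$. Problem $j$ has
$$a_N(y)=\tfrac14\chi(|y-y_j|/w),\qquad a_m\equiv0\quad(m\ne N).$$
These sequences satisfy \eqref{moderate} with constants independent of $N$ and $j$. So one $D$ serves for all of them, the maps $b,\sigma$ are the same, and each derivative of $g,h$ is uniformly bounded. Problem $j$ differs from problem $0$ only on the set
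$$O_j=\big\{z\bigm|z_0\ne0,\ |\mathrm{Re}(z_3/z_0)-y_j|<2w\big\},$$
and these sets are disjoint. Let $V^{(j)}$ be the value of problem $j$.

The impulses move only $z_3$, which does not affect the other coordinates. In problem $0$, it enters $F$ only through a factor with values in $[0,1]$. So Step 3 of Proposition \ref{real} still gives $F(z(s))\le\Psi_\nu$ on $[3,4]$. With Lemma \ref{lottery}(c), we get
$$V^{(0)}\ge\Phi(0)\ge\Phi_N(0,\dots,0)-2^{-N}.$$
In problem $j$, use the controls of Step 4, and give the first impulse the size $y_j$. By Lemma \ref{lottery}(d),
$$V^{(j)}\le\Phi_N(0,\dots,0,\tfrac14)+\ell_0y_j\le\Phi_N(0,\dots,0)-\frac H{16}N^{-\gamma}+5\ell_0e^{-N^2}.$$
So $V^{(0)}-V^{(j)}\ge HN^{-\gamma}/20$ for large $N$. Take the largest $N$ with $HN^{-\gamma}/20>2\e$.

Run a successful algorithm on problems $0$ and $j$ with the same random choices. The outputs differ with probability at least $1/3$. So, on problem $0$, the algorithm evaluates the data in $O_j$ with probability at least $1/3$. Summing over $j$ gives $\mathcal N(\e)\ge\frac13\lfloor e^{N^2}\rfloor$.
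\end{proof}

\section{Extensions and Conclusions}

The construction of Section 4 uses two properties of the problem. The state-dependent parts of the dynamics accumulate, and the controller cannot move the state freely. Removing either one restores Lipschitz continuity.

\begin{proposition}
Let {\rm(H1)--(H2)} hold and fix $(\rho,t)$. Then $V(\rho,t,\cdot)$ is Lipschitz in each of the following cases.

{\rm(a)} For $\tau\ge t$, the maps $b(\tau,s,x)$ and $\sigma(\tau,s,x)$ do not depend on $x$. This includes the case in which new impulses add only a running cost.

{\rm(b)} $\sK=\R^n$, and $\ell$ is Lipschitz in $\xi$, uniformly in $\tau$.
\end{proposition}

\begin{proof}
(a) Use at $x'$ a control that is optimal at $x$. The new coefficients cancel in $X-X'$, so $\sup_s|X(s)-X'(s)|$ has $L^r$ norm at most $C_r|x-x'|$ for every $r<\infty$. The costs differ by at most $K\,\E\big[(1+T(k+\kappa))\sup_s|X(s)-X'(s)|\big]$. By \eqref{tails}, $\E\kappa^{1+\gamma/2}\le C$, and H\"older's inequality gives the claim.

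(b) Use the same control, but adjust its first impulse so that the two states coincide from then on. Before that impulse the coefficients are $b^\rho$ and $\sigma^\rho$. So the expected size of the adjustment, and the change in cost, are at most $C|x-x'|$.
\end{proof}

Several questions remain open. Our examples have degenerate noise, use auxiliary coordinates, and are not analytic. We do not know the exact class of value functions under uniformly elliptic noise, for a scalar state, or for analytic data. A maximum principle for Problem (IC) also faces a new difficulty. By Theorem \ref{main}, the value can equal $c+|y-\frac12|^{1/2}$ along a segment. The cost of a control that is optimal at $y=\frac12$ lies above this function and touches it there. So that cost need not be differentiable in the initial state, even for smooth data.

In conclusion, dynamic programming holds for impulse control with accumulating coefficients once the whole history of impulse dates is kept. Over the class (H1)--(H2), the index \eqref{index} determines the possible restrictions of the value function to cubes, the worst tail of the optimal number of impulses and, for data Lipschitz in time, the worst-case information complexity.

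\end{document}
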